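# Sharp loss exponents for sample average approximation and model predictive control under autoregressive prices with Weibull-type tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Keehan, Philpott and Anderson considered selling an inventory with quadratic storage cost at independent exponential prices. They showed that the expected out-of-sample loss of sample average approximation (SAA) is unbounded as the discount factor $\beta$ tends to 1, in contrast to model predictive control (MPC). We extend this result to dependent prices and find the exact growth exponents in the horizon $H=1/(1-\beta)$.

Our prices follow a first-order autoregression with known coefficient $\rho\in[0,1)$. The innovations are nonnegative and their log-tail is regularly varying with index $\alpha>0$. For any smooth, increasing, strictly convex storage cost and any fixed sample size $N$, the loss exponent is $1-1/\kappa$ for SAA and $(1-N^{\min\{\alpha,1\}}/\kappa)_+$ for MPC. Here $\kappa$ is explicit and exceeds 1 whenever $\rho>0$.

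For power-type storage costs and $N=H^{\eta+o(1)}$ with $\eta>0$, we determine the critical value of $\eta$ at which SAA overtakes MPC. With exponential innovations, quadratic cost and $\rho>0$, the SAA loss for fixed $N$ is $H^{\rho+o(1)}$ and the critical value is $\rho/(3(1+\rho))$.

**Keywords:** stochastic dynamic programming, sample average approximation, model predictive control, autoregressive prices, large deviations

## 1 Introduction

There are two common ways to turn a sample into a policy for a stochastic control problem. Sample average approximation (SAA) solves the dynamic program under the empirical distribution. Model predictive control (MPC) plans against a deterministic forecast built from the sample mean, and replans at each stage. The statistical theory of SAA includes sample-size bounds for scenario trees [11] and limit theorems at a fixed discount factor [2]. These results do not say which policy earns more when the horizon is long relative to the amount of data.

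Keehan, Philpott and Anderson [7] studied this comparison for a merchant who sells a fixed stock at independent random prices and pays a convex storage cost. For exponential prices and quadratic cost, their Proposition 8 shows that the expected out-of-sample value of SAA tends to $-\infty$ as the discount factor $\beta$ tends to 1, for each fixed sample size $N\ge2$. The value of MPC stays bounded, which they prove for $N=2$ and state in general. They give no rate of divergence, and they associate the poor performance of SAA with a long right tail. A later version [8] shows that the distributionally robust interpretation of MPC covers the autoregressive price models of [4], but its revenue comparison is again for independent prices.

Related work of Russo, Zeevi and Zhang [10] treats plug-in stopping rules for independent offers from a location family, without storage costs. They identify overestimation of the threshold as the main danger. They also show that a sample of polylogarithmic size in the horizon gives vanishing relative regret.

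This paper addresses the following question:

> When prices are serially correlated, how large is the advantage of MPC, and how much data does SAA need to overcome it?

We take $P_t=\rho P_{t-1}+\xi_t$ with $\rho\in[0,1)$ known. The innovations $\xi_t$ are nonnegative and their distribution is learned from $N$ samples. We assume that $-\log\mathbb P[\xi\ge y]$ is regularly varying with index $\alpha>0$. This includes exponential, gamma, Weibull and half-normal innovations. Write $H=1/(1-\beta)$. There are two main results, both for $\beta\to1$.

Theorem 6 treats fixed $N$ and any smooth, increasing, strictly convex storage cost. For an explicit constant $\kappa=\kappa(\rho,\alpha)$, the losses have growth exponents

$$
1-\frac1\kappa\quad\text{for SAA},\qquad \Big(1-\frac{N^{\min\{\alpha,1\}}}{\kappa}\Big)_+\quad\text{for MPC}.
$$

If $\rho>0$ then $\kappa>1$, so for every $N\ge2$ the advantage of MPC is a power of $H$. In the setting of [7] it is only logarithmic. The SAA exponent does not improve with $N$, and it increases as the tail becomes *lighter*.

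Theorem 8 treats marginal storage costs of order $x^{\gamma-1}$, where $\gamma>1$, and sample sizes $N=H^{\eta+o(1)}$ with $\eta>0$. It gives an explicit threshold $\eta^*$, which is positive whenever $\rho>0$. For $\eta<\eta^*$, MPC wins by a power of $H$ whose exponent we determine. For $\eta>\eta^*$, SAA is asymptotically optimal and beats MPC.

The mechanism is easiest to describe for exponential innovations. After seeing one innovation of size $M$, SAA believes that it can recur several times in a row. It therefore waits for a price near $M/(1-\rho)$. Such a sample has probability of order $e^{-M}$, but the true waiting time is roughly $e^{M/(1-\rho)}$. These factors balance when $\rho=0$, and the second dominates when $\rho>0$.

Section 2 derives the policies and bounds their critical prices. Section 3 proves the two theorems. Section 4 specializes them to exponential innovations and recovers the result of [7]. Section 5 concludes.

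## 2 An inventory control problem with autoregressive prices

Given an initial inventory $x_0>0$ and $\beta\in(0,1)$, the problem is

$$
\text{SIC:}\qquad \max\ \mathbb E\Big[\sum_{t=1}^\infty\beta^{t-1}\big(P_tu_t-C(x_t)\big)\Big],\qquad x_t=x_{t-1}-u_t,\quad u_t\in[0,x_{t-1}].
$$

The sale $u_t$ may depend on $P_1,\dots,P_t$.

**Assumption 1.** Prices satisfy $P_t=\rho P_{t-1}+\xi_t$, where $\rho\in[0,1)$ and $P_0=p_0\ge0$ are given. The innovations are independent copies of a nonnegative unbounded random variable $\xi$. For some $\alpha\in(0,\infty)$, the function $\Lambda(y)=-\log\mathbb P[\xi\ge y]$ satisfies
$$\lim_{y\to\infty}\Lambda(sy)/\Lambda(y)=s^\alpha\qquad\text{for all }s>0.$$

**Assumption 2.** The cost $C:\mathbb R_+\to\mathbb R_+$ is increasing, strictly convex and continuously differentiable, with $C(0)=0$ and derivative $c$.

The planner knows $\rho$ and has $N$ independent innovation samples $q_1,\dots,q_N$, which are independent of future prices. They could be computed from a separate record of $N+1$ consecutive prices. We write $\hat\nu$ for their empirical distribution, $\bar q$ for their mean and $M$ for their maximum. SAA solves SIC with innovation distribution $\hat\nu$, and MPC solves it with the point mass at $\bar q$.

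To treat both methods, let $\nu$ be any distribution on $\mathbb R_+$ with finite mean. A subscript $\nu$ means that the innovations have distribution $\nu$. In weighted sums, $\xi_0,\xi_1,\dots$ denote independent innovations, and $\rho^0=1$.

Consider first one unit of stock with holding cost $h\ge0$ per stage. The map

$$
f\ \mapsto\ \Big(\beta\mathbb E_\nu[\xi]-h-(1-\beta\rho)p+\beta\mathbb E_\nu[f(\rho p+\xi)]\Big)_+ \tag{1}
$$

is a contraction on the bounded continuous functions of $p\ge0$. Let $Q(p;h)$ be the expression in large parentheses at the fixed point, and put $v(p;h)=p+Q(p;h)_+$. Then

$$
p+Q(p;h)=-h+\beta\mathbb E_\nu[v(\rho p+\xi;h)],\qquad v(p;h)=\max\{p,\ p+Q(p;h)\}. \tag{2}
$$

Iterating (1) from $f=0$ shows that $Q_+$ is nonincreasing in $p$ and $h$, and that $v$ is nondecreasing in $p$. Hence $v$ is nonnegative and 1-Lipschitz in $p$. Also, $Q$ is strictly decreasing in both arguments and tends to $-\infty$ as $p\to\infty$. Define

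$$
\theta_\nu(h)=\min\{p\ge0:Q(p;h)\le0\},\qquad \tau_z=\min\{t\ge1:P_t\ge z\}.
$$

The function $\theta_\nu$ is nonincreasing. Threshold rules of this kind are familiar in the optimal stopping of autoregressions [3], and we include the short verification.

Discounted terminal rewards are taken to be zero on $\{\tau=\infty\}$. For a function $f$ of at most linear growth and a stopping time $\tau\ge1$, telescoping gives

$$
\mathbb E_\nu[\beta^{\tau-1}f(P_\tau)]=\mathbb E_\nu[f(P_1)]+\mathbb E_\nu\sum_{t=1}^{\tau-1}\beta^{t-1}\big(\beta\mathbb E_\nu[f(P_{t+1})\mid P_t]-f(P_t)\big). \tag{3}
$$

The sums converge absolutely because $\sup_t\mathbb E_\nu[P_t]<\infty$. Taking $f=v$ and using (2), we find that from any initial price $p$,

$$
\mathbb E_\nu\Big[\beta^\tau P_\tau-h\sum_{t=0}^{\tau-1}\beta^t\Big]\le p+Q(p;h),\quad\text{with equality for }\tau=\tau_{\theta_\nu(h)}. \tag{4}
$$

**Proposition 1.** *Let Assumption 2 hold and let the innovations have distribution $\nu$. At inventory $x$ and price $p$, the optimal value is $V(x,p)=\int_0^xv(p;c(z))\,dz$. The unique optimal action retains an amount equal to the length of the interval $\{z\in[0,x]:p<\theta_\nu(c(z))\}$.*

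*Proof.* For $0\le y\le x$, equation (2) gives

$$
p(x-y)-C(y)+\beta\mathbb E_\nu[V(y,\rho p+\xi)]=px+\int_0^yQ(p;c(z))\,dz.
$$

The integrand is strictly decreasing in $z$, and is positive exactly when $p<\theta_\nu(c(z))$. So the stated action is the unique maximizer, and the maximum is $V(x,p)$. Thus $V$ solves the Bellman equation. It grows at most linearly in $p$, uniformly for $x\le x_0$. Hence $\beta^t\mathbb E_\nu[V(x_t,P_{t+1})]\to0$ under every policy, and $V$ is the optimal value. ∎

The critical prices of the two sample-based policies are therefore

$$
p_S(x)=\theta_{\hat\nu}(c(x)),\qquad p_M(x)=\frac{(\beta\bar q-c(x))_+}{1-\beta\rho}. \tag{5}
$$

To check the second formula, note that its right-hand side is at most $\bar q/(1-\rho)$. The half-line $[p_M(x),\infty)$ is then invariant under $p\mapsto\rho p+\bar q$, so the iterates of (1) from $f=0$ vanish on it. Below $p_M(x)$ we have $Q\ge\beta\bar q-c(x)-(1-\beta\rho)p>0$.

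When $\rho=0$ these are the policies of [7]. For $\rho>0$ we use the following bounds in place of a formula for $p_S$. The proof uses Harris's inequality [5]: for independent real random variables, two increasing events are nonnegatively correlated. The event $\{P_t\ge z\}$ is increasing in the innovations and $\{\tau_z\ge t\}$ is decreasing, so

$$
\mathbb P_\nu[\tau_z=t]\le\mathbb P_\nu[P_t\ge z]\ \mathbb P_\nu[\tau_z\ge t]. \tag{6}
$$

**Lemma 2.** *Let $z>0$ and $h\ge0$.*

*(a) Suppose that $\mathbb P_\nu[\sum_{j<n}\rho^j\xi_j\ge z]\ge\pi>0$. Then $\mathbb E_\nu[\tau_z]\le n/\pi$ from every initial price, and*
$$\theta_\nu(h)\ge z-(h+z/H)\,n/\pi .$$

*(b) Suppose that $\nu$ is supported on $[0,(1-\rho)B]$. Then $\theta_\nu(h)\le B$, and*
$$\theta_\nu(h)\ge z\quad\text{implies}\quad h\le B\,\mathbb P_\nu\Big[\sum_{j\ge0}\rho^j\xi_j\ge z\Big].$$

*Proof.* (a) For $i\ge1$ we have $P_{in}\ge\sum_{j<n}\rho^j\xi_{in-j}$, and these lower bounds are independent. This gives the bound on $\mathbb E_\nu[\tau_z]$. Now apply (4) with $\tau=\tau_z$ and $p=\theta_\nu(h)$, using $Q(p;h)\le0$ and $\beta^\tau\ge1-\tau/H$.

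(b) Prices starting in $[0,B]$ stay there. The equality in (4) at $p=B$ then gives $Q(B;h)\le0$, so $\theta_\nu(h)\le B$.

Suppose that $\theta=\theta_\nu(h)\ge z$, and let $\pi$ be the probability in the statement. Starting from price 0, we have $\mathbb P_\nu[P_t\ge\theta]\le\pi$ for all $t$. By (4) and (6),

$$
0<Q(0;h)\le(B\pi-h)\sum_{t\ge1}\beta^{t-1}\mathbb P_\nu[\tau_\theta\ge t],
$$

so $h\le B\pi$. ∎

## 3 Out-of-sample performance

Assumptions 1 and 2 hold from now on. For a stopping time $\tau\ge1$ of the true price process, define the discounted revenue and discounted holding time

$$
G_\tau=\mathbb E[\beta^{\tau-1}P_\tau],\qquad D_\tau=\sum_{t\ge1}\beta^{t-1}\mathbb P[\tau>t].
$$

We write $G(z)$ and $D(z)$ when $\tau=\tau_z$. The function $D$ is nondecreasing.

By Proposition 1, SAA sells the unit at level $x$ at time $\tau_{p_S(x)}$. Its out-of-sample value, averaged over the sample, is therefore

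$$
W_S=\mathbb E\int_0^{x_0}G(p_S(x))\,dx-\Gamma_S,\qquad \Gamma_S=\mathbb E\int_0^{x_0}c(x)D(p_S(x))\,dx. \tag{7}
$$

Define $W_M$ and $\Gamma_M$ in the same way. In the notation of [7], $W_S=\mathbb E[\bar V_S(x_0)]$, and for $\rho=0$ equation (7) is an integrated form of their Lemma 3. The true optimal value is

$$
V^*=\int_0^{x_0}g^*(c(x))\,dx,\qquad g^*(h)=\max_\tau\,(G_\tau-hD_\tau)\ge0 .
$$

Constants denoted by $K$ may change from line to line. They never depend on $\beta$ or on the sample, and they depend on $N$ only where $N$ is fixed.

### 3.1 Waiting times and revenues

We use two standard consequences of regular variation [1]. First, $\Lambda(y)=y^{\alpha+o(1)}$, so $\xi$ has all moments. Second, Potter's bound gives $\Lambda(jz)\ge\frac12j^{\alpha/2}\Lambda(z)$ for all $j\ge1$ once $z$ is large.

Let $b=\inf\{y:\Lambda(y)\ge\log H\}$. As $\beta\to1$ we have $b\to\infty$ and $\Lambda(b)\sim\log H$. Consequently

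$$
b=H^{o(1)},\qquad \mathbb P[\xi\ge yb]=H^{-y^\alpha+o(1)}\quad\text{for each fixed }y\ge0. \tag{8}
$$

For a nonnegative sequence $w$, set $\|w\|=\sup_jw_j$ if $\alpha\le1$. If $\alpha>1$, set $\|w\|=(\sum_jw_j^{\alpha'})^{1/\alpha'}$, where $\alpha'=\alpha/(\alpha-1)$. In both cases,

$$
\|w\|=\sup\Big\{\sum_jw_jy_j:\ y\ge0\text{ finitely supported},\ \sum_jy_j^\alpha\le1\Big\}. \tag{9}
$$

The next lemma is a logarithmic form of the tail estimates for moving averages studied by Rootzén [9]. We prove it under our assumptions.

**Lemma 3.** *If $w\ge0$ is nonzero and $\sum_jjw_j<\infty$, then as $z\to\infty$,*
$$-\log\mathbb P\Big[\sum_jw_j\xi_j\ge z\Big]\sim\|w\|^{-\alpha}\Lambda(z).$$

*Proof.* For finitely supported $y\ge0$,

$$
\mathbb P[\xi_j\ge y_jz\text{ for all }j]=\exp\Big(-\Big(\sum_jy_j^\alpha+o(1)\Big)\Lambda(z)\Big). \tag{10}
$$

Optimizing over $y$ with $\sum_jw_jy_j\ge1$ and using (9) gives the lower bound on the probability.

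For the upper bound, fix $\varepsilon\in(0,1/2)$. Choose $n$ with $\sum_{j\ge n}jw_j\le\varepsilon$ and $n^{\alpha/2}/4\ge\|w\|^{-\alpha}$. By Potter's bound, for large $z$,

$$
\mathbb P[\xi_j\ge jz\text{ for some }j\ge n]\le\sum_{j\ge n}e^{-j^{\alpha/2}\Lambda(z)/2}\le Ke^{-\|w\|^{-\alpha}\Lambda(z)}.
$$

Outside this event, $\sum_jw_j\xi_j\ge z$ implies $\sum_{j<n}w_j\xi_j/z\ge1-\varepsilon$. Discard the coordinates with $w_j=0$. Truncate each remaining $\xi_j/z$, $j<n$, at $1/w_j$, and round it down to a multiple of $\varepsilon/\sum_iw_i$. The result belongs to a fixed finite set of vectors $y$ with $\sum_jw_jy_j\ge1-2\varepsilon$. By (9), each has $\sum_jy_j^\alpha\ge(1-2\varepsilon)^\alpha\|w\|^{-\alpha}$. Sum (10) over this set and let $\varepsilon\downarrow0$. ∎

Define

$$
a_k=\sum_{j<k}\rho^j,\qquad A=\|(1,\rho,\rho^2,\dots)\|,\qquad T(z)=\mathbb E[\tau_z].
$$

The function $T$ is finite, nondecreasing and independent of $\beta$. Clearly $D(z)\le\min\{H,T(z)\}$.

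**Lemma 4.** *We have $\limsup_{z\to\infty}\log T(z)/\Lambda(z)\le A^{-\alpha}$. For each fixed $s>0$, as $\beta\to1$,*
$$D(sb)=H^{\min\{1,(s/A)^\alpha\}+o(1)}.$$

*Proof.* Apply Lemma 3 to $(1,\rho,\dots,\rho^{n-1})$, use Lemma 2(a), and let $n\to\infty$. This gives the first claim, and with it the upper bound on $D(sb)$.

Let $\pi=\mathbb P[\sum_{j\ge0}\rho^j\xi_j\ge z-p_0]$. Then $\mathbb P[P_t\ge z]\le\pi$ for all $t$, so (6) gives $\mathbb P[\tau_z>t]\ge(1-\pi)^t$. Hence

$$
D(z)\ge\frac{1-\pi}{\pi+1/H}. \tag{11}
$$

At $z=sb$, Lemma 3 gives $\pi=H^{-(s/A)^\alpha+o(1)}$, which proves the lower bound. ∎

The next lemma shows that revenue cannot offset a large expected storage cost.

**Lemma 5.** *(a) $G(z)\le K(1+z)$ for all $z\ge0$.*

*(b) There is a nonincreasing function $\bar g:(0,\infty)\to\mathbb R_+$, independent of $\beta$, such that*
$$G_\tau-hD_\tau\le\bar g(h)-\tfrac12hD_\tau$$
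*for every $h>0$ and every stopping time $\tau\ge1$. For every $\varepsilon>0$, it satisfies $\bar g(h)=O(h^{-\varepsilon})$ as $h\downarrow0$.*

*Proof.* Let $u\ge p_0$ and $\varphi(u)=\mathbb E[(\xi-(1-\rho)u)_+]$. Since $P_t-u=\rho(P_{t-1}-u)+\xi_t-(1-\rho)u$, induction gives
$$P_t\le u+\sum_{i=1}^t(\xi_i-(1-\rho)u)_+.$$
The event $\{\tau\ge i\}$ is independent of $\xi_i$, so

$$
G_\tau\le u+\varphi(u)\sum_{i\ge1}\beta^{i-1}\mathbb P[\tau\ge i]\le u+\varphi(u)(1+D_\tau).
$$

The Cauchy–Schwarz inequality gives $\varphi(u)\le Ke^{-\Lambda((1-\rho)u)/2}$.

For (a), take $u=p_0+\lambda z$ with $((1-\rho)\lambda)^\alpha>2A^{-\alpha}$. Then $\varphi(u)(1+T(z))$ is bounded, by Lemma 4.

For (b), take the least $u\ge p_0$ with $\varphi(u)\le\min\{1,h\}/2$, and set $\bar g(h)=u+1$. The growth estimate holds because $\varphi$ decays faster than every power. ∎

### 3.2 Comparing MPC and SAA with a fixed sample size

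The comparison is governed by the constant

$$
\kappa=\big((1-\rho)A\big)^{-\alpha}=
\begin{cases}(1-\rho)^{-\alpha},&\alpha\le1,\\[2pt](1-\rho^{\alpha'})^{\alpha-1}(1-\rho)^{-\alpha},&\alpha>1.\end{cases}
$$

It equals 1 when $\rho=0$. When $\rho>0$ we have $A<\sum_j\rho^j$, so $\kappa>1$.

**Theorem 6.** *Let Assumptions 1 and 2 hold, and fix $N\ge1$. As $\beta\to1$,*

$$
\max\{1,-W_S\}=H^{1-1/\kappa+o(1)},\qquad \max\{1,-W_M\}=H^{(1-N^{\min\{\alpha,1\}}/\kappa)_++o(1)}.
$$

*If $N^{\min\{\alpha,1\}}>\kappa$, then $W_M$ is bounded. If $\rho>0$ and $N\ge2$, then*
$$W_M-W_S=H^{1-1/\kappa+o(1)}\to\infty .$$

*Proof.* We treat the two policies together. Put $(Y,\sigma)=(M,1)$ for SAA and $(Y,\sigma)=(\bar q,N^{\min\{\alpha,1\}})$ for MPC. Then

$$
-\log\mathbb P[Y\ge z]\sim\sigma\Lambda(z). \tag{12}
$$

For $M$ this follows from $e^{-\Lambda(z)}\le\mathbb P[M\ge z]\le Ne^{-\Lambda(z)}$. For $\bar q$ it is Lemma 3 with $N$ weights equal to $1/N$.

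By (5) and Lemma 2(b), all critical prices are at most $Y/(1-\rho)$. Lemma 5(a) and (7) then give $W=-\Gamma+O(1)$ for either policy. It remains to estimate $\Gamma$.

For the upper bound, note first that $\mathbb E[e^{s\Lambda(Y)}]<\infty$ for $0\le s<\sigma$. Indeed, choose $\delta>1$ with $s\delta^\alpha<\sigma$. By (12), the event $\delta^i\le Y<\delta^{i+1}$ contributes at most $\exp((s\delta^\alpha-\sigma+o(1))\Lambda(\delta^i))$, and these terms are summable.

Let $\lambda\in[0,1]$ satisfy $\lambda\kappa<\sigma$, and choose $\varepsilon>0$ with $\lambda(\kappa+\varepsilon)<\sigma$. Lemma 4 gives $T(y/(1-\rho))\le Ke^{(\kappa+\varepsilon)\Lambda(y)}$ for all $y\ge0$. Since $\min\{H,T\}\le H^{1-\lambda}T^\lambda$,

$$
\Gamma\le K\,C(x_0)H^{1-\lambda}\,\mathbb E\big[e^{\lambda(\kappa+\varepsilon)\Lambda(Y)}\big]=O(H^{1-\lambda}). \tag{13}
$$

Thus $\Gamma\le H^{(1-\sigma/\kappa)_++o(1)}$. If $\sigma>\kappa$ we can take $\lambda=1$, and $\Gamma$ is bounded.

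For the lower bound, fix $m>(1-\rho)A$. We claim that for large $H$, every critical price is at least $Ab$ on the event $\{Y\ge mb\}$. For MPC this follows from (5). For SAA, choose $n$ with $a_nm>A$. Under $\hat\nu$, $n$ successive innovations all equal $M$ with probability at least $N^{-n}$. Lemma 2(a) with $z=a_nmb$ gives, for all $x\le x_0$,

$$
p_S(x)\ge z-(c(x_0)+z/H)\,nN^n=(a_nm-o(1))\,b .
$$

This proves the claim. Lemma 4 and (12) now give

$$
\Gamma\ge C(x_0)D(Ab)\,\mathbb P[Y\ge mb]=H^{1-\sigma m^\alpha+o(1)}.
$$

Letting $m^\alpha\downarrow1/\kappa$ completes the proof of both exponents. If $\rho>0$ and $N\ge2$, the SAA exponent is strictly larger than the MPC exponent, which gives the final assertion. ∎

For half-normal innovations, for example, $\kappa=(1+\rho)/(1-\rho)$. The SAA exponent is $2\rho/(1+\rho)$, and the MPC loss is bounded once $N>(1+\rho)/(1-\rho)$.

For fixed $\rho>0$, the constant $\kappa$ increases with $\alpha$. This is clear for $\alpha\le1$. For $\alpha>1$, put $\omega_j=(1-\rho)\rho^j$ and $t=1/(\alpha-1)$. Then $1/\kappa=(\sum_j\omega_j\omega_j^t)^{1/t}$ is a power mean, which increases with $t$ to the limit $1-\rho$. So lighter tails give SAA a larger loss exponent. Right skew is not needed either, since the theorem covers Weibull distributions with large shape parameter, which are left-skewed.

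### 3.3 Comparing MPC and SAA with a growing sample size

When $N$ is large, one outlier has little empirical weight and affects only those units that are cheap to store. The behaviour of $c$ near zero therefore matters.

**Assumption 3.** There are $\gamma>1$ and $k_1,k_2>0$ such that $k_1x^{\gamma-1}\le c(x)\le k_2x^{\gamma-1}$ on $[0,x_0]$. The sample size $N=N(H)$ satisfies $\log N/\log H\to\eta\in(0,\infty)$.

Put $r=\gamma/(\gamma-1)>1$. Integrating the bounds on $c$ gives

$$
K^{-1}u^r\le\int_0^{x_0}c(x)\mathbf 1\{c(x)\le u\}\,dx\le Ku^r, \tag{14}
$$

where the upper bound holds for all $u\ge0$ and the lower bound for small $u$. For $k\ge1$, define

$$
w^{(k)}=(a_k,\ r^{-1/\alpha}\rho^k,\ r^{-1/\alpha}\rho^{k+1},\dots),\qquad \kappa_k=\big(\|w^{(k)}\|/A\big)^\alpha .
$$

Explicitly,

$$
\kappa_k=\begin{cases}a_k^\alpha,&\alpha\le1,\\[2pt]\big((1-\rho^{\alpha'})a_k^{\alpha'}+r^{1-\alpha'}\rho^{k\alpha'}\big)^{\alpha-1},&\alpha>1.\end{cases}
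$$

The index $k$ will count the consecutive repetitions of an outlier that SAA waits for. Finally, let

$$
\chi(\eta)=\max_{k\ge1}\big\{(1-1/\kappa_k)_+-(rk-1)\eta\big\},\qquad \eta^*=\max_{k\ge1}\frac{(1-1/\kappa_k)_+}{rk-1}. \tag{15}
$$

Both maxima are attained, and $\chi(\eta)$ has the sign of $\eta^*-\eta$. Since $\kappa_k\to\kappa$, we have $\eta^*>0$ when $\rho>0$. When $\rho=0$, every $\kappa_k$ equals 1 and $\eta^*=0$.

The main estimate bounds the storage cost per stage of the stock for which SAA demands a high price.

**Lemma 7.** *Let Assumptions 1–3 hold. Fix $s>0$ and put $J=(s/A)^\alpha$. Then*

$$
\mu(s):=\mathbb E\int_0^{x_0}c(x)\mathbf 1\{p_S(x)\ge sb\}\,dx\le H^{-I(J)+o(1)},
$$

*where*
$$I(J)=\min\Big\{rJ,\ \min_{k\ge1}\big(J/\kappa_k+(rk-1)\eta\big)\Big\}.$$

*Proof.* Choose $m$ with $m^\alpha-\eta\ge I(J)$. By (8), the event $M>mb$ has probability at most $H^{-I(J)+o(1)}$. The integral is at most $C(x_0)$, so it suffices to consider samples with $M\le mb$. For these, Lemma 2(b) and (14) bound the integral by $Kb^r\hat\pi^r$, where

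$$
\hat\pi=\mathbb P_{\hat\nu}\Big[\sum_{j\ge0}\rho^j\xi_j\ge sb\Big].
$$

Fix $\varepsilon\in(0,s/2)$ and choose $n\ge1$ with $\rho^nm/(1-\rho)\le\varepsilon$. Drop the terms with $j\ge n$, and round each remaining $\xi_j/b$ down to a multiple of $(1-\rho)\varepsilon$. Writing $\hat F(z)=\hat\nu([z,\infty))$, we obtain

$$
\hat\pi\le\sum_{y\in\mathcal Y}\ \prod_{j<n}\hat F(y_jb).
$$

Here $\mathcal Y$ is a finite list of nonnegative vectors with $\sum_j\rho^jy_j\ge s-2\varepsilon$. It does not depend on $H$ or on the sample. Sorting a vector into nonincreasing order preserves the product and cannot decrease the weighted sum. We may therefore assume that $y_0\ge y_1\ge\cdots$.

Fix $y\in\mathcal Y$ and let $f_j=\mathbb P[\xi\ge y_jb]$. The $i$th factorial moment of a binomial variable $X$ is at most $(\mathbb E X)^i$. Hence $\mathbb E[(1+X)^l]\le K_l(1+\mathbb EX)^l$ for each positive integer $l$. Hölder's inequality then gives

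$$
\mathbb E\prod_{j<n}\hat F(y_jb)^r\le K\prod_{j<n}(f_j+1/N)^r.
$$

The same bound holds conditionally on any one sample $q_i$, since that sample adds at most 1 to each count. The product vanishes unless some $q_i\ge y_0b$. Summing over $i$ and using (8), we get

$$
\mathbb E\prod_{j<n}\hat F(y_jb)^r\le K\min\{1,Nf_0\}\prod_{j<n}(f_j+1/N)^r=H^{-\Psi(y)+o(1)},
$$

where
$$\Psi(y)=(y_0^\alpha-\eta)_++r\sum_{j<n}\min\{y_j^\alpha,\eta\}.$$

Let $J'=((s-2\varepsilon)/A)^\alpha$, and let $k$ be the number of indices with $y_j^\alpha>\eta$. If $k=0$, then (9) gives $\Psi(y)=r\sum_jy_j^\alpha\ge rJ'$. If $k\ge1$, then (9) gives

$$
s-2\varepsilon\le a_ky_0+\sum_{j\ge k}\rho^jy_j\le\|w^{(k)}\|\Big(y_0^\alpha+r\sum_{j\ge k}y_j^\alpha\Big)^{1/\alpha},
$$

and so

$$
\Psi(y)=y_0^\alpha+r\sum_{j\ge k}y_j^\alpha+(rk-1)\eta\ \ge\ J'/\kappa_k+(rk-1)\eta .
$$

In both cases $\Psi(y)\ge I(J')$. As $\mathcal Y$ is finite and $b=H^{o(1)}$, it follows that $\mu(s)\le H^{-I(J')+o(1)}$. The function $I$ is continuous because $\kappa_k\ge A^{-\alpha}$ for all $k$. Letting $\varepsilon\downarrow0$ finishes the proof. ∎

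**Theorem 8.** *Let Assumptions 1–3 hold, and let $\beta\to1$.*

*(a) The MPC regret $V^*-W_M$ stays bounded above and bounded away from zero.*

*(b) If $\eta<\eta^*$, then $V^*-W_S=H^{\chi(\eta)+o(1)}$. Hence $W_M-W_S=H^{\chi(\eta)+o(1)}\to\infty$.*

*(c) If $\eta>\eta^*$, then $V^*-W_S\to0$. Hence $W_S>W_M$ for all $\beta$ sufficiently close to 1.*

*Proof.* By Assumption 3 and Lemma 5(b), the constant $K_0=\int_0^{x_0}\bar g(c(x))\,dx$ is finite, and

$$
0\le V^*\le K_0,\qquad -\Gamma_S\le W_S\le K_0-\Gamma_S/2. \tag{16}
$$

*Step 1: proof of (a).* Fix $N_0$ with $\sigma_0=N_0^{\min\{\alpha,1\}}>\kappa$. For $N\ge N_0$, let $\bar q_0$ be the mean of the first $N_0$ samples. By symmetry $\bar q=\mathbb E[\bar q_0\mid\bar q]$, so Jensen's inequality gives

$$
\mathbb P[\bar q\ge z]\le\mathbb E[(\bar q-z+1)_+]\le\mathbb E[(\bar q_0-z+1)_+]\le e^{-(\sigma_0+o(1))\Lambda(z)}
$$

as $z\to\infty$. The last step uses (12), Hölder's inequality and the finiteness of all moments of $\bar q_0$. This tail bound is uniform in $N\ge N_0$, so (13) with $\lambda=1$ is uniform too. Hence $V^*-W_M\le K_0+\Gamma_M$ is bounded.

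By Lemma 5(a) and (5), $\mathbb E[G(p_M(x))]\le K_1$ for a constant $K_1$ independent of $x$, $N$ and $\beta$. Let $z=K_1+2$. Using the stopping time $\tau_z$ gives
$$g^*(h)\ge z-(h+z/H)T(z).$$
Since $c(0)=0$, there is an $x_1\in(0,x_0]$ such that $g^*(c(x))\ge K_1+1$ for all $x\le x_1$ and all large $H$. Every unit has nonnegative regret, so $V^*-W_M\ge x_1$.

*Step 2: a lower bound on $\Gamma_S$.* Let $\eta<\eta^*$, let $k$ attain the maximum defining $\chi(\eta)$, and fix $\varepsilon\in(0,\chi(\eta))$. Apply (9) to $w^{(k)}$. This gives $n\ge k$, $m>0$ and $y_k,\dots,y_{n-1}\in[0,m]$ with

$$
s:=a_km+\sum_{j=k}^{n-1}\rho^jy_j>A,\qquad m^\alpha+r\sum_{j=k}^{n-1}y_j^\alpha\le\frac1{\kappa_k}+\varepsilon. \tag{17}
$$

To see that $y_j\le m$ can be arranged, take $n=k$ if $\alpha\le1$. If $\alpha>1$, take $(m,r^{1/\alpha}y_k,\dots)$ proportional to the $(\alpha'-1)$th powers of a long initial segment of $w^{(k)}$, whose first entry is its largest.

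Put $y_j=m$ for $j<k$, so that $s=\sum_{j<n}\rho^jy_j$. By (9) and (17),

$$
km^\alpha+\sum_{j\ge k}y_j^\alpha>1>m^\alpha+r\sum_{j\ge k}y_j^\alpha+(rk-1)\eta. \tag{18}
$$

Thus $(k-1)m^\alpha>(rk-1)\eta$, which implies $m^\alpha>\eta$.

Let $f_j=\mathbb P[\xi\ge y_jb]$, and consider the following two events for the sample:

- $M\ge mb$. This has probability $H^{\eta-m^\alpha+o(1)}$.
- $\hat F(y_jb)\ge f_j/2$ for every $j<n$ with $y_j^\alpha<\eta$. This has probability tending to 1 by Chebyshev's inequality, since $Nf_j\to\infty$ for these indices.

Both events are increasing. By Harris's inequality their intersection $\mathcal E$ has probability at least $H^{\eta-m^\alpha+o(1)}$.

On $\mathcal E$ we also have $\hat F(y_jb)\ge1/N$ for every $j<n$, because $y_j\le m$. Therefore, on $\mathcal E$,

$$
\mathbb P_{\hat\nu}\Big[\sum_{j<n}\rho^j\xi_j\ge sb\Big]\ \ge\ \pi:=\prod_{j:\,y_j^\alpha<\eta}\frac{f_j}2\prod_{j:\,y_j^\alpha\ge\eta}\frac1N=H^{-\zeta+o(1)},
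$$

where $\zeta=\sum_{j<n}\min\{y_j^\alpha,\eta\}$. We have $0<\zeta\le k\eta+\sum_{j\ge k}y_j^\alpha$. By (18), $r\zeta<1-m^\alpha+\eta<1$. Hence $\pi\to0$ and $b/(H\pi)\to0$.

Lemma 2(a) now shows that on $\mathcal E$, every $x$ with $c(x)\le\pi$ satisfies
$$p_S(x)\ge sb-n-o(1)\ge Ab$$
for large $H$. Using (14), Lemma 4 and (17), we obtain

$$
\Gamma_S\ge K^{-1}\,\mathbb P[\mathcal E]\,\pi^rD(Ab)\ge H^{1+\eta-m^\alpha-r\zeta+o(1)}\ge H^{\chi(\eta)-\varepsilon+o(1)}.
$$

Since $\varepsilon$ is arbitrary, $\Gamma_S\ge H^{\chi(\eta)+o(1)}$.

*Step 3: an upper bound on $\Gamma_S$.* Let $\eta>0$ be arbitrary. Fix $J_0\in(0,1)$ and put $s_0=AJ_0^{1/\alpha}$. We show that

$$
\Gamma_S^0:=\mathbb E\int_0^{x_0}c(x)D(p_S(x))\mathbf 1\{p_S(x)\ge s_0b\}\,dx\le H^{\max\{\chi(\eta),\,-(r-1)J_0\}+o(1)}. \tag{19}
$$

Take a partition $J_0<J_1<\dots<J_l=1$ of mesh at most $\varepsilon$, and put $s_i=AJ_i^{1/\alpha}$. By Lemma 4, $D\le H^{J_i+\varepsilon+o(1)}$ on $[s_ib,s_{i+1}b)$. On $[s_lb,\infty)$ we have $D\le H=H^{J_l}$. Lemma 7 therefore gives

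$$
\Gamma_S^0\le\sum_{i=0}^lH^{J_i-I(J_i)+\varepsilon+o(1)}.
$$

For $J\in[J_0,1]$,

$$
J-I(J)=\max\Big\{-(r-1)J,\ \max_k\big(J(1-1/\kappa_k)-(rk-1)\eta\big)\Big\}\le\max\{-(r-1)J_0,\ \chi(\eta)\}.
$$

Letting $\varepsilon\downarrow0$ proves (19).

If $\eta<\eta^*$, choose $J_0<\chi(\eta)$. Then
$$\Gamma_S\le C(x_0)D(s_0b)+\Gamma_S^0\le H^{\chi(\eta)+o(1)}.$$
Together with Step 2, (16) and part (a), this proves (b).

*Step 4: proof of (c).* High critical prices are controlled by (19). For the others we use a perturbation argument in the style of the simulation lemma [6]. Let

$$
d=\int_0^\infty\big|\hat F(y)-\mathbb P[\xi\ge y]\big|\,dy .
$$

The variance of $\hat F(y)$ is at most $e^{-\Lambda(y)}/N$, so $\mathbb E[d]\le KN^{-1/2}$. The empirical and true expectations of any 1-Lipschitz function differ by at most $d$.

Fix the sample and $h>0$. Let $\hat v$ be the function $v(\cdot\,;h)$ for $\hat\nu$, and let $\hat\theta=\theta_{\hat\nu}(h)$. By (2), the residual under the true distribution,
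$$-h+\beta\mathbb E[\hat v(\rho p+\xi)]-\hat v(p),$$
is at most $d$ for all $p$, and is at least $-d$ for $p<\hat\theta$. Also $\hat v(p)\ge p$, with equality for $p\ge\hat\theta$.

Let $\tau^*$ attain $g^*(h)$. Apply (3) under the true distribution with $f=\hat v$, first to $\tau^*$ and then to $\tau_{\hat\theta}$. This yields

$$
g^*(h)\le\mathbb E[\hat v(P_1)]+d\,D_{\tau^*},\qquad G(\hat\theta)-hD(\hat\theta)\ge\mathbb E[\hat v(P_1)]-d\,D(\hat\theta).
$$

Lemma 5(b) and $g^*\ge0$ imply $g^*(h)\le\bar g(h)$ and $D_{\tau^*}\le2\bar g(h)/h$. Since $\hat v\ge0$, the regret of this unit satisfies

$$
g^*(h)-G(\hat\theta)+hD(\hat\theta)\le\bar g(h)\min\{1,2d/h\}+d\,D(\hat\theta). \tag{20}
$$

It is also at most $\bar g(h)+hD(\hat\theta)$.

Choose $J_0<\min\{1,\eta/2\}$. Use (20) when $p_S(x)<s_0b$, and the second bound otherwise. Integrating over $x$ and the sample gives

$$
\begin{aligned}
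0\le V^*-W_S\le{}&\int_0^{x_0}\bar g(c(x))\Big(\mathbb E\big[\min\{1,2d/c(x)\}\big]+\mathbb P[p_S(x)\ge s_0b]\Big)dx\\
&+x_0\,\mathbb E[d]\,D(s_0b)+\Gamma_S^0 .
\end{aligned}
$$

The last term tends to zero by (19), because $\chi(\eta)<0$. The term before it is at most $H^{J_0-\eta/2+o(1)}$, which also tends to zero.

For the integral, fix $x>0$. As $p_S$ is nonincreasing, $C(x)\,\mathbb P[p_S(x)\ge s_0b]\le\mu(s_0)$, and $\mu(s_0)\to0$ by Lemma 7. Since $\mathbb E[d]\to0$ as well, the integrand tends to zero. It is dominated by the integrable function $2\bar g(c(x))$, so the integral tends to zero. With part (a), this proves (c). ∎

## 4 Exponentially distributed innovations

For exponential innovations the constants simplify. We can also settle the two boundary cases in which Theorem 6 gives exponent zero without deciding boundedness.

**Proposition 9.** *Let Assumptions 1 and 2 hold with $\xi$ exponential of mean 1, and let $\beta\to1$.*

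*(a) For each fixed $N\ge1$, $W_S\to-\infty$. If $\rho=0$, then $-W_S$ is of order $\log H$. If $\rho>0$, then $-W_S=H^{\rho+o(1)}$.*

*(b) For fixed $N$, $W_M$ is bounded if and only if $N(1-\rho)>1$.*

*(c) Let $C(x)=\frac12x^2$ and $N=H^{\eta+o(1)}$ with $\eta\in(0,\infty)$. Then the threshold in Theorem 8 is*
$$\eta^*=\frac{\rho}{3(1+\rho)}.$$

*Proof.* Here $\alpha=1$, $A=1$ and $\kappa=1/(1-\rho)$.

(a) The case $\rho>0$ is Theorem 6. Let $\rho=0$. Then $\tau_z$ is geometric and
$$D(z)=\frac{1-e^{-z}}{1-\beta+\beta e^{-z}}.$$
This is at most $\min\{H,e^z\}$, and for $z\ge1$ it is at least a constant multiple of that minimum. Lemma 2(b) gives $p_S(x)\le M$. Lemma 2(a) with $n=1$ gives $p_S(x)\ge M-N(c(x_0)+1)$ when $M\le H$. On $[1,\infty)$, the density of $M$ lies between two constant multiples of $e^{-y}$. Thus

$$
\Gamma_S\le K\int_0^\infty\min\{H,e^y\}e^{-y}\,dy=K(1+\log H).
$$

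Integrating only over $N(c(x_0)+1)+1\le M\le\log H$ gives $\Gamma_S\ge K^{-1}\log H$ for large $H$. Finally, $W_S=-\Gamma_S+O(1)$.

(b) Theorem 6 leaves only the case $N(1-\rho)=1$. Conditioning on $\xi_1,\xi_2,\dots$ gives

$$
\mathbb P\Big[\sum_{j\ge0}\rho^j\xi_j\ge z\Big]\le e^{-z}\prod_{j\ge1}(1-\rho^j)^{-1}=Ke^{-z}.
$$

By (5) and (11), whenever $\bar q$ exceeds a suitable constant,
$$\liminf_{\beta\to1}D(p_M(x))\ge K^{-1}e^{\bar q/(1-\rho)}=K^{-1}e^{q_1+\dots+q_N}$$
for all $x\le x_0$. The right-hand side has infinite expectation over these samples. Fatou's lemma gives $\Gamma_M\to\infty$, so $W_M\to-\infty$.

(c) We have $r=2$ and $\kappa_k=a_k$, so $\eta^*=\max_k(1-1/a_k)/(2k-1)$. The term $k=1$ is zero, and the term $k=2$ is $\rho/(3(1+\rho))$. The term $k=3$ equals the term $k=2$ multiplied by
$$\frac35\cdot\frac{(1+\rho)^2}{1+\rho+\rho^2}\le\frac45 .$$
Each term with $k\ge4$ is at most $\rho/7$, while the term $k=2$ is at least $\rho/6$. ∎

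Proposition 8 of [7] is the divergence statement in part (a) with $\rho=0$, $x_0=1$ and $C(x)=\frac12x^2$. For comparison, keep that cost and take $\rho=0.9$. Eleven samples then keep the MPC loss bounded, while the SAA loss is $H^{0.9+o(1)}$ for every fixed $N$. With $N=H^{\eta+o(1)}$, MPC retains an unbounded advantage for $0<\eta<3/19$, and SAA is eventually better for $\eta>3/19$.

## 5 Conclusions

The divergence found in [7] is a boundary case of a wider effect. With positively autoregressive prices and Weibull-type innovations, the expected loss of SAA grows as a power of the horizon, with the same exponent for every fixed sample size. A sufficiently large fixed sample keeps the loss of MPC bounded. For power-type storage costs, the advantage of MPC persists for polynomially large samples, up to the exponent $\eta^*$ in (15).

These results concern expectations over the sample, and the large losses come from rare samples. We have taken $\rho$ to be known and, as in [7], the sample is not updated during selling. We have not determined the subpolynomial factors in Theorems 6 and 8, or the behaviour at $\eta=\eta^*$.
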